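\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[title]{appendix}
\usepackage{amsmath,amsthm,amsfonts}

\DeclareMathOperator{\e}{E}
\DeclareMathOperator{\sign}{sign}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Hub}{\mathcal{H}_{\mathrm{Hub}}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\title{Familial duality: Huber centres and trimmed means trace the same path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A familial test asks whether some member of a family of centres lies in a null set. It spares the analyst the choice of a centre, but seems to substitute the choice of a family. This paper asks how much that second choice matters. We show that for every distribution with a finite mean, and hence for every sample, the Huber centres and the trimmed means follow the same path from the median to the mean, only at different speeds. Their one-sample and paired familial tests are therefore identical. We then find all one-sided familial hypotheses that can be expressed both by M-functionals and by L-functionals. These are the hypotheses of either kind that survive both the pooling of populations and the averaging of their quantiles, and they are generated by piecewise linear scores with fixed slopes and free knots. Among bounded, continuous, monotone scores with finite positive slope at the origin, only Huber's yields such a hypothesis as its tuning constant varies.
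\end{abstract}

\section{Introduction}

A claim that a treatment has a positive effect seldom says which centre of the effect is positive. Thompson et al.\ (2024) respond to this ambiguity by testing a whole family of centres $\{\mu(\lambda):\lambda\in\Lambda\}$ at once. For a null set $\mathcal{M}_0$, their hypotheses are
\begin{equation}
\label{eq:hyp}
\mathrm{H}_0:\mu(\lambda)\in\mathcal{M}_0\text{ for some }\lambda\in\Lambda\quad\text{vs.}\quad\mathrm{H}_1:\mu(\lambda)\notin\mathcal{M}_0\text{ for all }\lambda\in\Lambda.
\end{equation}
They use the centres induced by the loss of Huber (1964), which run from the median to the mean, and they close by naming the trimmed means as another family worth studying. This raises a question. A finding that depends on the centre is fragile, but is a familial finding any less dependent on the family?

Classical theory does not settle the matter. Huber centres are M-functionals, defined by an estimating equation, whereas trimmed means are L-functionals, defined by weighting quantiles. At a symmetric distribution, suitably tuned estimators of the two kinds have the same asymptotic variance (Bickel, 1965; Jaeckel, 1971). But at such a distribution all centres coincide. Without symmetry, the functionals are treated as competing measures of location (Bickel and Lehmann, 1975), and one at a time they really are incompatible: apart from the mean and quantiles, no L-functional is the minimizer of an expected loss (Wang and Ziegel, 2015; Kou and Peng, 2016).

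Our first result is that this incompatibility disappears for families. At every distribution with a finite mean, the Huber path and the trimmed path visit the same values in the same order. The statement is exact, and needs neither symmetry nor a density. In particular, it holds for each draw of the Bayesian bootstrap (Rubin, 1981) on which the familial test is built.

Our second result explains when such a coincidence can occur. Populations, such as the subjects of an experiment, are commonly combined in one of two ways. One may pool them, or one may average their quantile functions, as is customary for response times in psychology (Ratcliff, 1979). We call a family \emph{stable} if the statement that all its centres are nonnegative survives both operations. We classify the stable families of M-functionals and of L-functionals, and find that the two lists agree. Our third result singles out the Huber family within this list. It is the smallest stable family with a robust member, and none of the usual smooth substitutes for Huber's loss is stable.

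For an illustration, take the sample $(-4,-1,0,4,4)$. Its Huber centre with threshold $\lambda$, and the mean of its central fraction $\kappa$, are
\begin{equation*}
\mu(\lambda)=
\begin{cases}
0, & 0\leq\lambda\leq1,\\
(\lambda-1)/2, & 1\leq\lambda\leq3,\\
(7-\lambda)/4, & 3\leq\lambda\leq4.6,\\
0.6, & \lambda\geq4.6,
\end{cases}
\qquad
\tau(\kappa)=
\begin{cases}
0, & 0\leq\kappa\leq0.2,\\
1.5-0.3/\kappa, & 0.2\leq\kappa\leq0.6,\\
0.6/\kappa, & 0.6\leq\kappa\leq1.
\end{cases}
\end{equation*}
One path is made of lines and the other of hyperbolas. Yet both leave the median, overshoot the mean, turn at exactly $1$, and come back.

\section{Huber and trimmed families}

\subsection{Two paths}

Let $X$ have distribution $P$, with distribution function $F$ and finite mean. It is convenient to measure ranks from the middle, so we put
\begin{equation*}
r(x):=2F(x)-1,\qquad q(y):=F^{-1}\left(\frac{1+y}{2}\right),\quad -1<y<1.
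\end{equation*}
Write the set of medians as $[\tilde\mu-\lambda_0,\tilde\mu+\lambda_0]$, where $\lambda_0\geq0$. The derivative of Huber's loss is the score
\begin{equation*}
\psi_\lambda(z):=\max\{-\lambda,\min(z,\lambda)\},\quad 0\leq\lambda\leq\infty.
\end{equation*}
The Huber centre $\mu(\lambda)$ is the root $m$ of $\e\psi_\lambda(X-m)=0$. This root is unique for $\lambda>\lambda_0$. For $\lambda\leq\lambda_0$ the roots are placed symmetrically about $\tilde\mu$, and we take $\mu(\lambda):=\tilde\mu$. The trimmed mean is
\begin{equation*}
\tau(\kappa):=\frac{1}{2\kappa}\int_{-\kappa}^{\kappa}q(y)\,dy,\quad 0<\kappa\leq1,
\end{equation*}
with $\tau(0):=\tilde\mu$. Thus we count the median and the mean as members of both families.

We say that $f:[0,\infty]\to\mathbb{R}$ and $g:[0,1]\to\mathbb{R}$ \emph{trace the same path} if there are continuous nondecreasing surjections $\lambda:[0,1]\to[0,\infty]$ and $\kappa:[0,1]\to[0,1]$ such that $f(\lambda(t))=g(\kappa(t))$ for all $t\in[0,1]$.

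\begin{theorem}
\label{thm:path}
For every distribution $P$ with a finite mean, $\mu$ and $\tau$ trace the same path. In particular, they have the same range, a compact interval $I(P)$.
\end{theorem}

Appendix~\ref{app:path} contains the proof. The idea is that the Huber path can turn only where equal masses are clipped on the two sides. There the clipped residuals cancel, and the Huber centre is a trimmed mean. The trimmed path can turn only where it is midway between the two trimming points, and there it is a Huber centre. These turning points occur in the same order on both paths, and in between both paths are monotone. The reparametrizations depend on $P$, so there is no conflict with the results on single functionals quoted above.

\subsection{Consequences for the test}

The hypotheses \eqref{eq:hyp} involve the family only through its range. For one sample, or for paired differences, the Huber and trimmed families thus give the same hypotheses, the same posterior probabilities, and the same decision, whatever the null set. Dividing the residuals by a scale estimate relabels $\lambda$ and changes nothing.

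The theorem also removes the need to fit the Huber path. Suppose $P$ has weights $w_1,\ldots,w_n$ at $x_1\leq\cdots\leq x_n$, and let $\kappa_j:=|2(w_1+\cdots+w_j)-1|$. The function $\kappa\tau(\kappa)$ is piecewise linear with knots among the $\kappa_j$. So $\tau$ is constant up to the first positive knot and monotone between knots, and
\begin{equation}
\label{eq:interval}
I(P)=\left[\min_{1\leq j\leq n}\tau(\kappa_j),\ \max_{1\leq j\leq n}\tau(\kappa_j)\right].
\end{equation}
Once the data are sorted, cumulative sums give \eqref{eq:interval} in $O(n)$ operations per bootstrap draw. With equal weights, the extreme Huber estimates are the smallest and largest of the averages $(x_{j+1}+\cdots+x_{n-j})/(n-2j)$, $0\leq j<n/2$.

\subsection{Two-sample problem}

For independent samples, Thompson et al.\ (2024) subtract Huber centres at equal $\lambda$, after scaling each threshold by the median absolute deviation of its sample. The speed of each path now matters, and the two families can disagree. The samples $(-1,0,4)$ and $(-2,0,5)$ have equal trimmed means for every $\kappa$. Their median absolute deviations are $1$ and $2$. At $\lambda=2$, the difference of their Huber centres is $-1/2$ with this scaling and $1/2$ without it. Comparing trimmed means at equal $\kappa$ is therefore a different extension of the same one-sample test, and it needs no measure of spread.

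\section{Stable families}

\subsection{Aggregation problem}

Let $\cP$ be the set of distributions with bounded support. A \emph{score} is a continuous, odd, nondecreasing function $\psi:\mathbb{R}\to\mathbb{R}$. A score can act on residuals or on ranks:
\begin{equation*}
M(\psi,P):=\int\psi(x)\,dP(x),\qquad L(\psi,P):=\frac12\int_{-1}^1q(y)\,d\psi(y).
\end{equation*}
The \emph{M-centre} of $\psi$ is the root of $\e\psi(X-m)=0$. When unique, it has the sign of $M(\psi,P)$. The \emph{L-centre} of $\psi$ is $L(\psi,P)/\psi(1)$, provided $\psi(1)>0$. Every average of quantiles with a symmetric, atomless weight distribution is an L-centre. In particular, $\tau(\kappa)$ is the L-centre of the Huber score $\psi_\kappa$.

For a family $\Psi$ of scores, the one-sided hypotheses that all centres are nonnegative are
\begin{equation*}
\begin{split}
\cH_M(\Psi)&:=\{P\in\cP:M(\psi,P)\geq0\text{ for all }\psi\in\Psi\},\\
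\cH_L(\Psi)&:=\{P\in\cP:L(\psi,P)\geq0\text{ for all }\psi\in\Psi\}.
\end{split}
\end{equation*}
Shifting and reflecting $P$ shows that two families of centres have the same one-sided hypothesis exactly when they span the same closed interval at every $P\in\cP$.

The \emph{pool} of $P_1$ and $P_2$ is $(P_1+P_2)/2$. Their \emph{quantile average} is the distribution with $q=(q_1+q_2)/2$. We call a subset of $\cP$ \emph{stable} if it is closed under both operations, and a family stable if its one-sided hypothesis is. By linearity, $\cH_M(\Psi)$ is always closed under pooling and $\cH_L(\Psi)$ under quantile averaging. The problem is to decide when the other property holds too.

\subsection{Classification}

A \emph{shape} is a finite sequence $s=(s_1,\ldots,s_k)$ of nonnegative numbers. Its \emph{free-knot family} is
\begin{equation*}
\Psi_s:=\left\{\sum_{j=1}^ks_j(\psi_{t_j}-\psi_{t_{j-1}}):0=t_0\leq t_1\leq\cdots\leq t_k=\infty\right\}.
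\end{equation*}
These are the piecewise linear scores whose slopes, read outward from the origin, are $s_1,\ldots,s_k$. The corresponding L-centres give relative weights $s_1,\ldots,s_k$ to successive bands of quantiles, read outward from the median.

\begin{proposition}
\label{prop:shape}
For every shape $s$ and every $P$ with a finite mean,
\begin{equation*}
\{M(\phi,P):\phi\in\Psi_s\}=\{L(\phi,P):\phi\in\Psi_s\}.
\end{equation*}
\end{proposition}

For a set $\cS$ of shapes, possibly empty, we may therefore define
\begin{equation*}
\cH(\cS):=\cH_M\Big(\bigcup_{s\in\cS}\Psi_s\Big)=\cH_L\Big(\bigcup_{s\in\cS}\Psi_s\Big).
\end{equation*}
The shape $(1)$ gives the mean. The shape $(1,0)$ gives the Huber hypothesis
\begin{equation*}
\Hub:=\{P\in\cP:\min I(P)\geq0\}.
\end{equation*}
The shape $(0,1)$ pairs soft-thresholding scores with means of the two tails. The shape $(0,1,0)$ gives the hypothesis that $X$ is stochastically at least as large as $-X$, which corresponds to the location interval of Doksum (1975). Theorem~\ref{thm:class} shows that sets of shapes account for every stable family.

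\begin{theorem}
\label{thm:class}
For $\cH\subseteq\cP$, the following statements are equivalent.
\begin{enumerate}
\item $\cH=\cH_M(\Psi)$ for some family of scores $\Psi$, and $\cH$ is closed under quantile averaging.
\item $\cH=\cH_L(\Psi)$ for some family of scores $\Psi$, and $\cH$ is closed under pooling.
\item $\cH=\cH_M(\Psi_1)=\cH_L(\Psi_2)$ for some families of scores $\Psi_1$ and $\Psi_2$.
\item $\cH=\cH(\cS)$ for some set of shapes $\cS$.
\end{enumerate}
\end{theorem}

The shapes can be read from $\Psi$: they are the sequences of slopes of consecutive chords of its members. To show this, we combine a small share of $P$ with a randomly chosen symmetric distribution. To first order, this turns an M-functional of the combination into an L-functional of $P$, or the reverse. The freedom to choose the symmetric distribution is what frees the knots.

A convex loss with corners has a discontinuous derivative. Allowing such losses adds only the hypothesis of the sign test.

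\begin{proposition}
\label{prop:jump}
Let $\Psi$ be any family of odd nondecreasing functions on $\mathbb{R}$. Then $\cH_M(\Psi)$ is stable if and only if it equals $\cH(\cS)$ or $\cH(\cS)\cap\cH_M(\{\sign\})$ for some set of shapes $\cS$.
\end{proposition}

The three results of this section are proved in Appendix~\ref{app:class}.

\subsection{Relation to elicitability and stochastic dominance}

Pooling and quantile averaging are the operations behind expected utility and the dual theory of Yaari (1987). Wang and Ziegel (2015) trace the scarcity of elicitable L-functionals to the conflict between them. Their theorem, and that of Kou and Peng (2016), concerns a single functional, not necessarily symmetric. Among centres it leaves only the mean and the median. Theorem~\ref{thm:class} solves the corresponding problem for arbitrary families of scores, where the answer is much richer.

Theorem~\ref{thm:path} is related to the equivalence of second-order stochastic dominance and generalized Lorenz dominance. Indeed, $P\in\Hub$ says that the positive part of $X$ dominates the negative part in the second order, and the equality of the two ranges is a close analogue of that equivalence. We borrow two ideas from this literature. One is the conjugacy of integrated distribution and quantile functions (Ogryczak and Ruszczy\'nski, 2002). The other is to compare the two integrals at crossing points (Giovagnoli and Wynn, 2011). Dualities are known for other particular orders, such as fractional dominance (Mao and Wang, 2022), and the duality fails for third-order dominance (Muliere and Scarsini, 1989). To our knowledge, the identity of the two paths of centres is new, as is the necessity of free knots in Theorem~\ref{thm:class}.

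\section{Uniqueness}

We first record which other centres a Huber familial test speaks for. The proposition is a version of the usual descriptions of second-order dominance by concave utilities and by concave rank weights.

\begin{proposition}
\label{prop:cover}
Let $\psi$ be a score. Then $\Hub\subseteq\cH_M(\{\psi\})$ if and only if $\psi$ is concave on $[0,\infty)$, and $\Hub\subseteq\cH_L(\{\psi\})$ if and only if $\psi$ is concave on $[0,1]$.
\end{proposition}

Hence $I(P)$ contains the centres induced by the losses $\log\cosh z$, $(1+z^2)^{1/2}$ and $|z|^p$ with $1<p\leq2$, at every scale. It also contains every L-centre whose weights decrease away from the median. Several of these families join the median to the mean, and might seem as good a basis for a test as Huber's. Theorem~\ref{thm:unique} shows how they differ.

\begin{theorem}
\label{thm:unique}
Let $\psi$ be a score, not identically zero, such that $\psi(z)/z\to0$ as $z\to\infty$.
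\begin{enumerate}
\item If $\cK\subseteq\cH_M(\{\psi\})$ contains all members of $\cP$ symmetric about zero and is closed under quantile averaging, then $\cK\subseteq\Hub$.
\item If $\psi$ belongs to a family $\Psi$ of scores concave on $[0,\infty)$ and $\cH_M(\Psi)$ is stable, then $\cH_M(\Psi)=\Hub$. Moreover, each $\psi_\lambda$ with $0<\lambda<\infty$ is a pointwise limit of positive multiples of members of $\Psi$.
\item If $\psi$ is bounded and has a derivative $\psi'(0)\in(0,\infty)$, then $\cH_M(\{\psi(\cdot/\lambda):\lambda>0\})$ is stable if and only if $\psi$ is a positive multiple of a Huber score.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:unique}. Part 1 applies to a family of centres of any kind. If the family has one M-centre with a bounded score, and its one-sided hypothesis survives quantile averaging, then it spans at least $I(P)$. Part 2 shows that the power losses do not give a stable family, and neither does the Huber family restricted to $\Lambda=[a,b]$ with $0<a<b<\infty$. Part 3 characterizes Huber's loss without reference to a normal model or to contamination. With Theorem~\ref{thm:class}, it shows that no other score of that kind has an analogue of Theorem~\ref{thm:path}, whichever family of L-centres is tried.

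Some condition at the origin is needed in part 3. The score $\psi=\sum_{k\geq1}2^{k^2}\psi_{4^{-k^2}}$ is bounded and concave on $[0,\infty)$, and $2^{k^2}\psi(4^{-k^2}z)\to\psi_1(z)$. Its rescalings therefore define the hypothesis $\Hub$.

\section{Examples}

\subsection{Poisson distribution}

Thompson et al.\ (2024) observe that the Huber family of the $\mathrm{Poisson}(1)$ distribution is not confined between the mean and the median, both of which equal one. Theorem~\ref{thm:path} gives its exact extent. The derivative of $\kappa\tau(\kappa)$ is $\{q(\kappa)+q(-\kappa)\}/2$. It equals $1$ for $\kappa<1-2/e$, equals $1/2$ for $1-2/e<\kappa<4/e-1$, and is at least $1$ afterwards. So $\tau$ falls until $\kappa=4/e-1$ and then rises to the mean, which gives
\begin{equation*}
I(P)=\left[\frac{1}{4-e},\,1\right].
\end{equation*}

\subsection{A smooth family}

The score $z/(|z|+\lambda)$ of Fair (1974) also leads from the median to the mean. Its sum over the sample $(-2,-2,-2,1,1,1,3)$ is
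\begin{equation*}
\frac{6}{(1+\lambda)(2+\lambda)(3+\lambda)}>0,
\end{equation*}
and its sum over $(-2,0,0,0,0,0,2)$ is zero. The quantile average of these samples is $(-2,-1,-1,\frac12,\frac12,\frac12,\frac52)$, over which the sum at $\lambda=2$ is $-1/90$. Now shift both samples slightly to the right. Every Fair centre of each sample is positive, as are its mean and median, but the quantile average has a negative Fair centre. With the Huber family this cannot happen.

\subsection{Centres outside the interval}

The once-Winsorized mean of $(-4,-1,0,4,4)$ is $6/5$, although $I(P)=[0,1]$. Centres derived from rank tests can escape as well. If $P$ has masses $2/5$ at $-6$ and $3/5$ at $5$, then $I(P)=[3/5,5]$, while the median of the average of two independent draws is $-1/2$. In large samples the familial test and the signed-rank test then point in opposite directions.

\section{Concluding remarks}

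For one sample or paired samples, a finding about all Huber centres is a finding about all trimmed means, and it is preserved whether populations are pooled or their quantiles are averaged. The Huber family is the smallest family with a robust M-centre that has this property. This gives a reason, beyond ease of computation, to make it the default in familial inference.

Our classification covers monotone scores for univariate location. It does not cover redescending scores or rank-based centres. It would also be useful to know whether any part of Theorem~\ref{thm:path} survives in linear models, with averages of regression quantiles in the role of trimmed means.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bickel, P. J. (1965). On some robust estimates of location. \emph{Annals of Mathematical Statistics} 36, 847--858.

Bickel, P. J. and Lehmann, E. L. (1975). Descriptive statistics for nonparametric models II. Location. \emph{Annals of Statistics} 3, 1045--1069.

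Doksum, K. A. (1975). Measures of location and asymmetry. \emph{Scandinavian Journal of Statistics} 2, 11--22.

Fair, R. C. (1974). On the robust estimation of econometric models. \emph{Annals of Economic and Social Measurement} 3, 667--677.

Giovagnoli, A. and Wynn, H. P. (2011). $(U,V)$-ordering and a duality theorem for risk aversion and Lorenz-type orderings. arXiv:1108.1019.

Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics} 35, 73--101.

Jaeckel, L. A. (1971). Robust estimates of location: symmetry and asymmetric contamination. \emph{Annals of Mathematical Statistics} 42, 1020--1034.

Kou, S. and Peng, X. (2016). On the measurement of economic tail risk. \emph{Operations Research} 64, 1056--1072.

Mao, T. and Wang, R. (2022). Fractional stochastic dominance in rank-dependent utility and cumulative prospect theory. \emph{Journal of Mathematical Economics} 103, 102766.

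Muliere, P. and Scarsini, M. (1989). A note on stochastic dominance and inequality measures. \emph{Journal of Economic Theory} 49, 314--323.

Ogryczak, W. and Ruszczy\'nski, A. (2002). Dual stochastic dominance and related mean-risk models. \emph{SIAM Journal on Optimization} 13, 60--78.

Ratcliff, R. (1979). Group reaction time distributions and an analysis of distribution statistics. \emph{Psychological Bulletin} 86, 446--461.

Rubin, D. B. (1981). The Bayesian bootstrap. \emph{Annals of Statistics} 9, 130--134.

Thompson, R., Forbes, C. S., MacEachern, S. N. and Peruggia, M. (2024). Familial inference: tests for hypotheses on a family of centres. \emph{Biometrika} 111, 1029--1045. arXiv:2202.12540.

Wang, R. and Ziegel, J. F. (2015). Elicitable distortion risk measures: a concise proof. \emph{Statistics and Probability Letters} 100, 172--175. Preprint version, arXiv:1405.3769.

Yaari, M. E. (1987). The dual theory of choice under risk. \emph{Econometrica} 55, 95--115.

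\endgroup

\begin{appendices}

\section{Huber and trimmed families}
\label{app:path}

\subsection{Preliminaries}

Let $G(x):=\e|X-x|$. This function is convex, with subdifferential $\partial G(x)=[r(x-),r(x)]$. Its conjugate $G^*(y):=\sup_x\{xy-G(x)\}$ is at most $\e|X|$ on $[-1,1]$, and so is finite and continuous there. We use the standard equivalences
\begin{equation}
\label{eq:fenchel}
y\in\partial G(x)\iff x\in\partial G^*(y)\iff G(x)+G^*(y)=xy.
\end{equation}
They show that $G^*$ has derivative $q$ almost everywhere on $(-1,1)$. Define
\begin{equation*}
A_m(\lambda):=\e\psi_\lambda(X-m),\qquad B_m(\kappa):=\kappa\{\tau(\kappa)-m\},
\end{equation*}
which are continuous on $[0,\infty]$ and $[0,1]$, respectively. For finite $\lambda$ we have $2\psi_\lambda(z)=|z+\lambda|-|z-\lambda|$, and therefore
\begin{equation}
\label{eq:AB}
\begin{split}
2A_m(\lambda)&=G(m-\lambda)-G(m+\lambda),\\
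2B_m(\kappa)&=\{G^*(\kappa)-m\kappa\}-\{G^*(-\kappa)+m\kappa\}.
\end{split}
\end{equation}

The function $G$ is constant on the interval of medians and increases strictly to infinity on moving away from it in either direction. The endpoints of its sublevel sets thus move continuously and strictly outward with the level. For $\lambda_0<\lambda<\infty$, the equation $A_m(\lambda)=0$ says that $[m-\lambda,m+\lambda]$ is the sublevel set of length $2\lambda$. Hence the root is unique, and $\mu$ is continuous on $[0,\infty)$. It is continuous at infinity because $A_m(\lambda)$ is nonincreasing in $m$ and tends to $\e X-m$. The path $\tau$ is also continuous, since $\{q(0-)+q(0+)\}/2=\tilde\mu$.

Two lemmas are needed. A \emph{chain} is a set of pairs that is totally ordered coordinatewise. Local extrema need not be strict.

\begin{lemma}
\label{lemma:match}
Let $f:[0,\infty]\to\mathbb{R}$ and $g:[0,1]\to\mathbb{R}$ be continuous. Let $C\subseteq[0,\infty]\times[0,1]$ be a chain containing $(0,0)$ and $(\infty,1)$ on which $f(\lambda)=g(\kappa)$. Suppose every point of local extremum of $f$ in $(0,\infty)$ is the first coordinate of a point of $C$, and every point of local extremum of $g$ in $(0,1)$ is the second coordinate of a point of $C$. Then $f$ and $g$ trace the same path.
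\end{lemma}

\begin{proof}
Identify $[0,\infty]$ with $[0,1]$ by an increasing homeomorphism. The closure of $C$ satisfies the same assumptions, so we may take $C$ compact. The map $t=(\lambda+\kappa)/2$ is strictly increasing on $C$. Its image is compact and contains $0$ and $1$.

Each gap in this image comes from consecutive points $(\lambda_1,\kappa_1)$ and $(\lambda_2,\kappa_2)$ of $C$. All other points of $C$ lie below the first or above the second. So $f$ has no local extremum in $(\lambda_1,\lambda_2)$, and is therefore injective on $[\lambda_1,\lambda_2]$. Likewise $g$ is injective on $[\kappa_1,\kappa_2]$. The two restrictions have the same initial value and the same final value. At least one interval is nondegenerate, so these values differ, and then both intervals are nondegenerate. It follows that $g^{-1}\circ f$ is an increasing homeomorphism from $[\lambda_1,\lambda_2]$ onto $[\kappa_1,\kappa_2]$. Add its graph to $C$.

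Doing this for every gap produces a chain on which $f(\lambda)=g(\kappa)$, and which $t$ maps bijectively onto $[0,1]$. Its two coordinates are nondecreasing functions of $t$ with sum $2t$, so they are continuous. They are surjective because the chain contains both corners.
\end{proof}

Call $(\lambda,\kappa)\in[0,\infty)\times[0,1]$ \emph{balanced at $m$} if
\begin{equation*}
\kappa\in\partial G(m+\lambda)\quad\text{and}\quad-\kappa\in\partial G(m-\lambda).
\end{equation*}
This means that $m\pm\lambda$ are quantiles of $P$ at the levels $(1\pm\kappa)/2$.

\begin{lemma}
\label{lemma:balance}
Balanced pairs have the following properties.
\begin{enumerate}
\item If $(\lambda,\kappa)$ is balanced at $m$, then $A_m(\lambda)=B_m(\kappa)$.
\item If $A_m$ has a local extremum at $\lambda\in(0,\infty)$, then $(\lambda,\kappa)$ is balanced at $m$ for some $\kappa$. If $B_m$ has a local extremum at $\kappa\in(0,1)$, then $(\lambda,\kappa)$ is balanced at $m$ for some $\lambda$.
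\item The pairs that are balanced at some $m\in\mathbb{R}$ form a chain.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, \eqref{eq:fenchel} gives $G^*(\pm\kappa)=\pm\kappa(m\pm\lambda)-G(m\pm\lambda)$. Substitute these two values into \eqref{eq:AB}.

For part 2, observe that if a difference of two convex functions has an interior local extremum, the two functions have a common subgradient there. Otherwise, both one-sided derivatives of the difference would be positive, or both negative. Applied to the first line of \eqref{eq:AB}, this yields $\kappa\in\partial G(m+\lambda)$ with $-\kappa\in\partial G(m-\lambda)$. We have $\kappa\leq1$, and monotonicity of $\partial G$ gives $\kappa\geq0$. Applied to the second line, it yields $\lambda$ with $m+\lambda\in\partial G^*(\kappa)$ and $m-\lambda\in\partial G^*(-\kappa)$. Monotonicity of $\partial G^*$ gives $\lambda\geq0$, and the pair is balanced by \eqref{eq:fenchel}.

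For part 3, let $(\lambda,\kappa)$ and $(\lambda',\kappa')$ be balanced at $m$ and $m'$, with $\lambda<\lambda'$. If $m\leq m'$, then $m+\lambda<m'+\lambda'$, so $\kappa\leq\kappa'$. If $m>m'$, then $m'-\lambda'<m-\lambda$, so $-\kappa'\leq-\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}

\begin{proof}
Let $C$ consist of $(0,0)$, $(\infty,1)$, and all pairs that are balanced at some $m$ and satisfy $\mu(\lambda)=\tau(\kappa)=m$. By Lemma~\ref{lemma:balance}, $C$ is a chain. The two paths agree on $C$, including at the corners. It remains to check the condition on extrema in Lemma~\ref{lemma:match}.

Suppose $\mu$ has a local extremum at $\lambda\in(0,\infty)$, and put $m=\mu(\lambda)$. We have $A_m(\lambda')\geq0$ when $\mu(\lambda')\geq m$, and $A_m(\lambda')\leq0$ when $\mu(\lambda')\leq m$. So $A_m$ has a local extremum at $\lambda$, with value zero. Lemma~\ref{lemma:balance} gives $\kappa$ such that $(\lambda,\kappa)$ is balanced at $m$ and $B_m(\kappa)=0$. If $\kappa>0$, then $\tau(\kappa)=m$. If $\kappa=0$, then $m\pm\lambda$ are both medians, so $\lambda\leq\lambda_0$ and $m=\tilde\mu=\tau(0)$. In either case $(\lambda,\kappa)\in C$.

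Suppose $\tau$ has a local extremum at $\kappa\in(0,1)$, and put $m=\tau(\kappa)$. Then $B_m$ has a local extremum at $\kappa$, with value zero. Lemma~\ref{lemma:balance} gives $\lambda$ such that $(\lambda,\kappa)$ is balanced at $m$ and $A_m(\lambda)=0$. Since $\kappa>0$, the interval $[m-\lambda,m+\lambda]$ contains every median, so $\lambda\geq\lambda_0$. If $\lambda>\lambda_0$, uniqueness of the root gives $m=\mu(\lambda)$. If $\lambda=\lambda_0$, then $m=\tilde\mu=\mu(\lambda)$. Again $(\lambda,\kappa)\in C$.
\end{proof}

\section{Stable families}
\label{app:class}

\subsection{Proof of Proposition~\ref{prop:shape}}

\begin{proof}
By Lemma~\ref{lemma:balance}, we may apply Lemma~\ref{lemma:match} to $A_0$ and $B_0$, with $C$ made up of the two corners and the pairs balanced at zero. Thus $A_0$ and $B_0$ trace the same path. Consequently, for any $0=t_0\leq\cdots\leq t_k=\infty$ there are $0=u_0\leq\cdots\leq u_k=1$ with $A_0(t_j)=B_0(u_j)$ for all $j$, and conversely. Now $M(\psi_t,P)=A_0(t)$ and $L(\psi_t,P)=B_0(\min(t,1))$. The two sets in the proposition therefore consist of the sums
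\begin{equation*}
\sum_{j=1}^ks_j\{A_0(t_j)-A_0(t_{j-1})\}\quad\text{and}\quad\sum_{j=1}^ks_j\{B_0(u_j)-B_0(u_{j-1})\}
\end{equation*}
over all such sequences, and they are equal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

For a score $\psi$ and $P\in\cP$, oddness and Fubini's theorem give
\begin{align}
2M(\psi,P)&=\int_0^1\{\psi(q(y))+\psi(q(-y))\}\,dy=-\int_0^\infty\{r(x)+r(-x)\}\,d\psi(x),\label{eq:M}\\
2L(\psi,P)&=\int_0^1\{q(y)+q(-y)\}\,d\psi(y)=-\int_0^\infty\{\psi(r(x))+\psi(r(-x))\}\,dx.\label{eq:L}
\end{align}
The first equality in \eqref{eq:M} does not need continuity of $\psi$. From here on, symmetric means symmetric about zero. Both $M$ and $L$ vanish at symmetric distributions.

A \emph{chord shape} of an odd nondecreasing function $\psi$ is a shape of the form
\begin{equation*}
s_j=\frac{\psi(a_j)-\psi(a_{j-1})}{a_j-a_{j-1}},\quad j=1,\ldots,k,
\end{equation*}
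where $0\leq a_0<\cdots<a_k$ are continuity points of $\psi$. The next lemma is the main step.

\begin{lemma}
\label{lemma:chord}
Let $\cK\subseteq\cP$ contain all symmetric members of $\cP$, and let $s$ be a chord shape of an odd nondecreasing function $\psi$. Then $\cK\subseteq\cH(\{s\})$ in each of the following cases.
\begin{enumerate}
\item $\cK$ is closed under quantile averaging and $\cK\subseteq\cH_M(\{\psi\})$.
\item $\cK$ is closed under pooling, $\psi$ is continuous, $a_k\leq1$, and $\cK\subseteq\cH_L(\{\psi\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_j$ be uniform on $[a_{j-1},a_j]$, so that $0\leq\xi_1\leq\cdots\leq\xi_k$. For $0<\theta<1$ and $\beta\in\{1,1-\theta\}$, expressing both sides through an antiderivative of $\psi$ shows that
\begin{equation*}
\e\{\psi(\beta\xi_j+\theta v)-\psi(\beta\xi_j-\theta w)\}=\int_{-\theta w}^{\theta v}\frac{\psi(\beta a_j+z)-\psi(\beta a_{j-1}+z)}{\beta(a_j-a_{j-1})}\,dz.
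\end{equation*}
Since $\psi$ is continuous at $a_{j-1}$ and $a_j$, it follows that
\begin{equation}
\label{eq:limit}
\theta^{-1}\e\{\psi(\beta\xi_j+\theta v)-\psi(\beta\xi_j-\theta w)\}\to s_j(v+w)\quad\text{as }\theta\to0,
\end{equation}
uniformly for $v$ and $w$ in bounded sets. Fix $P\in\cK$ and $\phi\in\Psi_s$ with knots $t_0,\ldots,t_k$. Take $\theta=2^{-n}$.

\emph{Case 1.} Put $u_j=\min(t_j,1)$, and let $q_\xi(y)=\xi_j\sign(y)$ for $u_{j-1}<|y|<u_j$. Then $q_\xi/(1-\theta)$ is bounded, odd and nondecreasing, so it agrees almost everywhere with the function $q$ of a symmetric member of $\cP$. Averaging $P$ with this distribution $n$ times in succession produces a member of $\cK$ with quantiles $q_\xi+\theta q$. By \eqref{eq:M}, for every value of $(\xi_1,\ldots,\xi_k)$,
\begin{equation*}
0\leq\sum_{j=1}^k\int_{u_{j-1}}^{u_j}\{\psi(\xi_j+\theta q(y))-\psi(\xi_j-\theta q(-y))\}\,dy.
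\end{equation*}
Take expectations, divide by $\theta$, and let $n\to\infty$. As $q$ is bounded, \eqref{eq:limit} and \eqref{eq:L} give
\begin{equation*}
0\leq\sum_{j=1}^ks_j\int_{u_{j-1}}^{u_j}\{q(y)+q(-y)\}\,dy=2L(\phi,P).
\end{equation*}
Hence $P\in\cH_L(\Psi_s)=\cH(\{s\})$.

\emph{Case 2.} Let $P$ be supported in $(-N,N)$, and put $u_j=\min(t_j,N)$. Let $r_\xi(x)=\xi_j\sign(x)$ for $u_{j-1}<|x|<u_j$, and $r_\xi(x)=\sign(x)$ for $|x|>N$. Since $\xi_k\leq1$, this agrees almost everywhere with the function $r$ of a symmetric member of $\cP$. Pooling $P$ with it $n$ times produces a member of $\cK$ with ranks $(1-\theta)r_\xi+\theta r$. By \eqref{eq:L}, with $\beta=1-\theta$,
\begin{equation*}
0\leq-\sum_{j=1}^k\int_{u_{j-1}}^{u_j}\{\psi(\beta\xi_j+\theta r(x))-\psi(\beta\xi_j-\theta r(-x))\}\,dx.
\end{equation*}
The same passage to the limit, followed by \eqref{eq:M}, gives
\begin{equation*}
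0\leq-\sum_{j=1}^ks_j\int_{u_{j-1}}^{u_j}\{r(x)+r(-x)\}\,dx=2M(\phi,P).
\end{equation*}
Hence $P\in\cH_M(\Psi_s)=\cH(\{s\})$.
\end{proof}

\begin{proof}[Proof of the theorem]
Statement 4 implies statement 3 by Proposition~\ref{prop:shape}. Statement 3 implies statements 1 and 2, because $M$ is linear in $P$ and $L$ is linear in $q$.

Assume statement 1, and let $\cS$ be the set of chord shapes of members of $\Psi$. Lemma~\ref{lemma:chord} gives $\cH\subseteq\cH(\cS)$. For the reverse inclusion, let $\psi\in\Psi$, and let $P\in\cH(\cS)$ be supported in $[-N,N]$. Interpolate $\psi$ linearly on a partition of $[0,N]$, continue the last piece to infinity, and extend by oddness. The result $\phi$ lies in $\Psi_s$ for some $s\in\cS$, so $M(\phi,P)\geq0$. As the mesh tends to zero, $\phi\to\psi$ uniformly on $[-N,N]$. Thus $M(\psi,P)\geq0$, and statement 4 follows.

Assume statement 2, and let $\cS$ be the set of chord shapes of members of $\Psi$ with $a_k\leq1$. Again Lemma~\ref{lemma:chord} gives $\cH\subseteq\cH(\cS)$. If $P\in\cH(\cS)$ and $\psi\in\Psi$, the interpolants $\phi$ of $\psi$ on partitions of $[0,1]$ satisfy $L(\phi,P)\geq0$ and converge to $\psi$ uniformly on $[-1,1]$. The last integrand in \eqref{eq:L} vanishes outside a bounded set that depends only on $P$. Hence $L(\psi,P)\geq0$, and statement 4 follows.
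\end{proof}

\subsection{Proof of Proposition~\ref{prop:jump}}

For fixed knots, $M(\phi,P)$ is linear in the shape of $\phi$. So $\cH(\cS)$ is unchanged when positive multiples of its shapes, and limits of these, are added to $\cS$. We use this fact here and in Appendix~\ref{app:unique}.

\begin{proof}
Suppose $\cH=\cH_M(\Psi)$ is stable, and let $\cS$ be the set of chord shapes of members of $\Psi$. By Lemma~\ref{lemma:chord}, $\cH\subseteq\cH(\cS)$.

Suppose first that some member of $\Psi$ jumps at a point $c>0$. Choose continuity points $0<a_0<a_1<c<a_2<a_3$, and let $a_1$ and $a_2$ tend to $c$. Then $s_2\to\infty$ while $s_1$ and $s_3$ stay bounded, so $s/s_2\to(0,1,0)$. Hence $\cH\subseteq\cH(\{(0,1,0)\})$. By \eqref{eq:L}, members of the latter set satisfy $q(y)\geq-q(-y)$ almost everywhere. By \eqref{eq:M}, they then satisfy $M(\psi,P)\geq0$ for every odd nondecreasing $\psi$. So $\cH=\cH(\{(0,1,0)\})$.

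Otherwise, each $\psi\in\Psi$ equals $\psi(0+)\sign+\psi^\circ$ for a continuous score $\psi^\circ$. Every chord shape of $\psi^\circ$ is a chord shape of $\psi$ or a limit of such shapes. Interpolation, as above, gives $M(\psi^\circ,P)\geq0$ for $P\in\cH(\cS)$. If all $\psi(0+)$ vanish, we conclude that $\cH=\cH(\cS)$. If some $\psi(0+)>0$, take $P\in\cH$ and average it repeatedly with the point mass at zero. This gives $\e\psi(2^{-n}X)\geq0$ for all $n$, and so $\e\sign(X)\geq0$. Therefore $\cH\subseteq\cH(\cS)\cap\cH_M(\{\sign\})\subseteq\cH$.

For the converse, it suffices to show that $\cH_M(\{\sign\})$ is closed under quantile averaging. Let $P_1$ and $P_2$ belong to it, and give masses $p_1\geq p_2$ to $(-\infty,0)$. Note that $p_1\leq1/2$. At levels above $p_1$, both quantile functions are nonnegative. At levels above $1-p_1$, the first is in addition positive. The quantile average therefore has mass at most $p_1$ on $(-\infty,0)$ and at least $p_1$ on $(0,\infty)$.
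\end{proof}

\section{Uniqueness}
\label{app:unique}

\subsection{Proof of Proposition~\ref{prop:cover}}

\begin{proof}
If $\psi$ is concave on $[0,N]$, its linear interpolants there have nonincreasing nonnegative slopes, and so are nonnegative combinations of Huber scores. For $P\in\Hub$, both $M$ and $L$ are nonnegative at every Huber score. Passing to the limit as in the proof of Theorem~\ref{thm:class} gives sufficiency in both claims.

For necessity, let $0\leq a<b$ and $c=(a+b)/2$, and write $D(\phi):=2\phi(c)-\phi(a)-\phi(b)$. The distribution with masses $1/2$, $1/4$, $1/4$ at $c$, $-a$, $-b$ satisfies $4M(\phi,P)=D(\phi)$ for every score $\phi$. If $b\leq1$, the distribution with
\begin{equation*}
q(y)=1(y>a)+1(y>b)-2\cdot1(y\leq-c)
\end{equation*}
satisfies $2L(\phi,P)=D(\phi)$ for every score $\phi$. Huber scores have $D\geq0$, so both distributions lie in $\Hub$. Either inclusion in the proposition thus forces $D(\psi)\geq0$ on the relevant interval. A continuous midpoint concave function is concave.
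\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}

\begin{proof}
\emph{Part 1.} Take $a_0=0$, choose $a_1>0$ with $\psi(a_1)>0$, and let $a_2\to\infty$. The resulting chord shapes converge to a positive multiple of $(1,0)$. Lemma~\ref{lemma:chord} gives $\cK\subseteq\Hub$.

\emph{Part 2.} Part 1 and Proposition~\ref{prop:cover} give $\cH_M(\Psi)=\Hub$. Fix $0<\lambda<\infty$ and $\epsilon>0$, and define
\begin{equation*}
T(\phi):=\{2\phi(\lambda/2)-\phi(\lambda)\}+\{\phi(2\lambda)-\phi(\lambda)\}-\epsilon\phi(\lambda).
\end{equation*}
Then $T(\phi)=(5+\epsilon)M(\phi,P)$, where $P$ has masses proportional to $2$, $2+\epsilon$, $1$ at $\lambda/2$, $-\lambda$, $2\lambda$. Since $T(\psi_\lambda)=-\epsilon\lambda$, this $P$ is not in $\Hub$. So $T(\phi)<0$ for some $\phi\in\Psi$.

Both terms in braces are nonnegative, by concavity and monotonicity. Hence $\phi(\lambda)>0$, and after multiplying $\phi$ by a positive constant we have $\phi(\lambda)=\lambda$, with both terms less than $\epsilon\lambda$. On $[0,\lambda]$, the function $\phi(z)-z$ is concave and vanishes at the endpoints. It therefore lies between zero and twice its midpoint value, and so between $0$ and $\epsilon\lambda$. For $z\geq\lambda$, monotonicity and concavity give $0\leq\phi(z)-\lambda\leq\epsilon z$. Thus $|\phi(z)-\psi_\lambda(z)|\leq\epsilon\max(\lambda,|z|)$ for all $z$. Let $\epsilon\to0$.

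\emph{Part 3.} The Huber family is stable by Theorem~\ref{thm:class}. Conversely, suppose $\cH=\cH_M(\{\psi(\cdot/\lambda):\lambda>0\})$ is stable. Normalize so that $\psi'(0)=1$, and put $\rho(z):=\psi(z)/z$. Then $\rho(0+)=1$, and there are constants $0<c_1<c_2$ such that
\begin{equation}
\label{eq:rho}
c_1\min(1,1/z)\leq\rho(z)\leq c_2\min(1,1/z),\quad z>0.
\end{equation}

We first show that $\psi$ is concave on $[0,\infty)$. If not, it has a chord shape $s=(s_1,s_2)$ with $s_1<s_2$. Choose $\epsilon>0$ with $(1+\epsilon)s_1<s_2$, and for $N>1$ define
\begin{equation*}
T_N(\phi):=(1+\epsilon)\phi(1)-\frac{1}{\log N}\int_N^{N^2}\frac{\phi(z)}{z^2}\,dz.
\end{equation*}
This is a positive multiple of $M(\phi,P_N)$, for a distribution $P_N\in\cP$ with an atom at $1$ and a density on $[-N^2,-N]$. For $\phi=\lambda\psi(\cdot/\lambda)$,
\begin{equation}
\label{eq:TN}
T_N(\phi)=(1+\epsilon)\rho(1/\lambda)-\frac{1}{\log N}\int_{N/\lambda}^{N^2/\lambda}\rho(z)\,\frac{dz}{z}.
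\end{equation}
The function $\rho$ is bounded, and is at most $1+\epsilon/2$ outside a compact subset of $(0,\infty)$. So the subtracted term in \eqref{eq:TN} is at most $1+\epsilon/2+O(1/\log N)$, uniformly in $\lambda$. For $\lambda\geq N^{1/2}$, the first term tends to $1+\epsilon$ uniformly as $N\to\infty$. For $\lambda<N^{1/2}$, \eqref{eq:rho} shows that the first term is at least $c_1\lambda N^{-1/2}$ and the subtracted term is at most $c_2\lambda N^{-1}$. Hence, for all large $N$, \eqref{eq:TN} is positive for every $\lambda>0$.

Thus $P_N\in\cH$ for all large $N$, and Lemma~\ref{lemma:chord} gives $P_N\in\cH(\{s\})$. But the score $\phi=s_1\psi_1+s_2(\psi_\infty-\psi_1)$ belongs to $\Psi_s$, and
\begin{equation*}
\lim_{N\to\infty}T_N(\phi)=(1+\epsilon)s_1-s_2<0.
\end{equation*}
This contradiction proves concavity.

Part 2 now applies, and gives $\lambda_n>0$ such that $\psi(z/\lambda_n)/\psi(1/\lambda_n)\to\psi_1(z)$ for all $z$. Pass to a subsequence with $\lambda_n\to\lambda^\star\in[0,\infty]$. The ratio tends to $\sign(z)$ if $\lambda^\star=0$, and to $z$ if $\lambda^\star=\infty$. Neither is $\psi_1$. So $0<\lambda^\star<\infty$ and $\psi(z/\lambda^\star)=\psi(1/\lambda^\star)\psi_1(z)$, which makes $\psi$ a positive multiple of a Huber score.
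\end{proof}

\end{appendices}

\end{document}
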